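\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumitem}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\hd}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\pf}[1]{\par\bigskip\noindent\textit{#1}}
\newcommand{\qed}{\hfill$\square$}

\title{When Is the Mode Treatment Effect Estimable?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strong ignorability identifies the average, quantile, and mode treatment effects alike. I show that it does not make the mode treatment effect estimable. No estimator is consistent, even pointwise, and even with one normal control variable, a propensity score arbitrarily close to one half, and infinitely differentiable densities. I then give necessary and sufficient conditions. When the propensity score is unrestricted and the outcome supports are known, a treatment effect is estimable if and only if it is continuous in total variation. When a model restricts only the assignment of treatment, the mode treatment effect is estimable if and only if the data can supply a vanishing bound on the gross errors of a fitted propensity score. A stronger bound of the same kind is necessary and sufficient for a shrinking confidence interval for the average treatment effect.
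\end{abstract}

\section{Introduction}
Program evaluation usually has two stages. A treatment effect is first identified, most often from strong ignorability (Rosenbaum and Rubin, 1983), and is then estimated under further regularity conditions. It is tempting to regard these conditions as the price of a fast rate and to take consistency for granted. Chang (2020) carried out both stages for the mode treatment effect, which compares the most likely values of the two potential outcomes. The kernel estimator of that paper is analyzed under an integrable envelope for the conditional outcome densities. Its machine learning (ML) estimator is analyzed under a bound on the first-step error that is tied to the bandwidth. This paper asks whether conditions of this kind can be avoided, and what exactly must be assumed if they cannot.

They cannot be avoided. In a randomized experiment, the unique mode of a uniformly continuous density is always estimable (Parzen, 1962). Theorem 1 shows that in an observational study it is not, although the propensity score lies between $0.49$ and $0.51$ and every density is smooth. The statement concerns ordinary consistency: each estimator fails at some fixed data distribution.

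The next two results classify all treatment effects. Take any functional of the two outcome densities, on any class of densities with known supports. Theorem 2 shows that it is estimable under strong ignorability if and only if it is continuous in total variation. Theorem 3 gives the analogue under strict overlap, where continuity is needed only along sequences with bounded density ratios. Quantiles meet both criteria, and the mode meets neither.

I then ask what must be known about the assignment of treatment, and answer for an essentially arbitrary propensity score model. By Theorem 4, the mode treatment effect is estimable if and only if some learner of the propensity score can report a vanishing upper bound on its own gross errors. In that case a weighted kernel estimator is consistent, with a bandwidth computed from the reported bound. By Theorem 5, a bound on the whole error is necessary and sufficient for inference on the average effect. It is also necessary and sufficient for the study to estimate everything that an experiment can. These are not smoothness conditions. An arbitrary propensity score with values in $\{0.4,0.6\}$ satisfies both, and one with values in $\{0.4,0.5,0.6\}$ satisfies neither.

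The intuition is as follows. Suppose that the fitted propensity score is wrong on a small group. This barely moves a quantile. If the outcomes of the group are concentrated, however, the error produces a narrow false peak in the reweighted density. A consistent estimator must eventually believe every true peak, however narrow. To discard the false ones, it has to know how large the badly fitted group can be.

The paper relates to three literatures. The first estimates counterfactual distributions under rate conditions: Firpo (2007), Chernozhukov et al.\ (2018), Chang (2020), Kennedy et al.\ (2023), and Escanciano and Gazzei (2026). Balakrishnan et al.\ (2023) and Jin et al.\ (2025) study minimax rates for given first-step errors. The second concerns impossibility. Ritov and Bickel (1990), Robins and Ritov (1997), Khan and Tamer (2010), Shah and Peters (2020), and Aronow et al.\ (2021) rule out rates, uniform consistency, or uniformly valid tests. Such results leave pointwise consistency open. I borrow from this work the device of hiding a confounder in the fine structure of a control variable. Maclaren and Nicholson (2019) argue that causal estimation needs continuity as well as identification, and Theorems 2 and 3 give an exact form of that view. Theorem 4 is a counterpart of the principle that an ill-posed problem cannot be regularized without knowing the noise level (Bakushinskii, 1984). The third literature is the closest in method. Le Cam and Schwartz (1960) and Dembo and Peres (1994) give abstract topological criteria for consistent procedures, and Boeken et al.\ (2026) use such criteria to rule out consistent tests of conditional independence. The category argument and the least-index rule below come from this tradition. To my knowledge, the nonexistence result for the mode and the four characterizations are new.

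\textbf{Plan of the paper.} Section 2 gives the framework and the estimator. Section 3 treats an unrestricted propensity score, and Section 4 treats propensity score models. Section 5 concludes. The proofs are in the Appendix.

\section{Notation and Framework}
The data are $N$ independent copies of $(Y,D,X)$, where $D\in\{0,1\}$ is the treatment, $X\in\mathbb R^d$ holds the control variables, and $Y=Y_D$. For $a\in\{0,1\}$, the potential outcome $Y_a$ has conditional Lebesgue density $p_a(y\mid x)$ and marginal density $f_a$. Thus $f_a(y)=E[p_a(y\mid X)]$ for almost every $y$. The propensity score is $\pi(x)=P(D=1\mid X=x)$. I write $\pi_1=\pi$ and $\pi_0=1-\pi$, and use the same convention for fitted scores. The symbol $\|\cdot\|$ denotes the $L^1$ norm, and $\phi$ is the standard normal density.

\hd{Assumption 1 (Strong Ignorability)}
\begin{itemize}[nosep]
\item $(Y_0,Y_1)\perp D\mid X$.
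\item $0<\pi(X)<1$ almost surely.
\end{itemize}
\medskip
This assumption is maintained throughout, and it identifies $f=(f_0,f_1)$. \emph{Strict overlap} with constant $\kappa>0$ means that $\kappa\le\pi\le1-\kappa$.

\hd{Assumption 2 (Unique Mode)} \textit{Each $f_a$ is uniformly continuous and has a unique maximizer $\theta_a$.}
\medskip

The mode treatment effect is $\Delta=\theta_1-\theta_0$. More generally, a \emph{treatment effect} is a map $T$ from a set $\mathcal F$ of pairs of densities into a separable metric space. It is \emph{estimable} in a model if some sequence of estimators converges in probability to $T(f)$ at every law in the model. No rate or uniformity is required, and the estimators may be randomized.

One estimator of $f$ serves in Theorems 1--4. It is a trimmed version of the weighted kernel estimator in Section 4 of Chang (2020). Let $K$ be a continuously differentiable probability density supported in $[-1,1]$, and let $K_h(u)=h^{-1}K(u/h)$.

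\hd{Definition 1.}
\begin{enumerate}[nosep]
\item Split the sample in half. From the auxiliary half, compute a fitted score $\hat\pi$ with values in $[0,1]$ and a bandwidth $h\in[N^{-1/6},1]$.
\item Put $w_a=1/\max(\hat\pi_a,h)$. With $\mathbb E_n$ the average over the other half, put
\[
\hat f_a(y)=\mathbb E_n\big[1\{D=a\}\,w_a(X)\,K_h(y-Y)\big].
\]
\item Let $\hat\theta_a$ maximize $\hat f_a$, and put $\hat\Delta=\hat\theta_1-\hat\theta_0$.
\end{enumerate}
\medskip

Fix a countable algebra $B_1,B_2,\dots$ that generates the Borel sets of $\mathbb R^d$. In the \emph{histogram version} of the estimator, $h=N^{-1/6}$ and $\hat\pi$ is the treated fraction in each cell of the partition generated by the first $\lfloor\frac14\log_2N\rfloor$ of these sets. Empty cells receive the value $1/2$.

\section{The Estimation with an Unrestricted Propensity Score}
In this section I begin with the mode and then turn to general treatment effects. Let $\bar p_a(x)=\sup_yp_a(y\mid x)$ be the envelope of the conditional density.

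\hd{Theorem 1 (Nonexistence)} \textit{Suppose Assumptions 1 and 2 hold.}
\begin{enumerate}[label=(\alph*)]\itshape
\item Fix $\eta\in(0,1/2)$. Then $\Delta$ is not estimable, even in the submodel where
\begin{itemize}[nosep]
\item $X$ is standard normal and the outcomes lie in a fixed bounded interval;
\item $|\pi-1/2|\le\eta$;
\item $\pi(x)$, $p_a(y\mid x)$, and $f_a(y)$ are infinitely differentiable, and $f_a''(\theta_a)<0$;
\item $\sup_{u>0}u\,P(\bar p_a(X)>u)<\infty$.
\end{itemize}
\item The histogram version of $\hat\Delta$ is consistent at every law with strict overlap and $E[\bar p_a(X)]<\infty$ for $a=0,1$.
\end{enumerate}

The envelope condition in (b) is condition (ii) of Theorem 1 in Chang (2020). Part (b) shows that it suffices without any smoothness in $x$. Part (a) shows that it is sharp, because there the envelope has finite moments of every order below one.

The histogram score is consistent at every law, in every $L^q$ norm with $q<\infty$ (Lemma 3). Hence no estimator of $\Delta$ can be guaranteed to be consistent whenever its fitted score is consistent in these norms. This familiar half of double robustness is unavailable for the mode.

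\hd{Theorem 2 (Estimable Treatment Effects)} \textit{Let $T$ be a treatment effect on a class $\mathcal F$ whose members all have the same sets $\{f_0>0\}$ and $\{f_1>0\}$. Consider all laws that satisfy Assumption 1 and have $f\in\mathcal F$. Then $T$ is estimable if and only if it is $L^1$-continuous on $\mathcal F$.}
\medskip

Sufficiency holds for every distribution of $X$ and does not use the common supports. Necessity holds already when $X$ is uniform on $[0,1]$. It does use the common supports: the upper endpoint of a support is discontinuous, yet the largest observed outcome estimates it.

\hd{Theorem 3 (Strict Overlap)} \textit{Fix densities $f_0^*,f_1^*$, and let $\mathcal F_M$ consist of the $f\in\mathcal F$ with $f_a^*/M\le f_a\le Mf_a^*$ for $a=0,1$. Suppose that $\mathcal F=\bigcup_M\mathcal F_M$. Then $T$ is estimable under strict overlap for each given $\kappa>0$ if and only if it is $L^1$-continuous on each $\mathcal F_M$.}
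\medskip

These theorems separate the three measures of centrality. Take the class of uniformly continuous densities that have a unique mode and lie between two positive multiples of $\phi$. Quantiles are $L^1$-continuous, so they need nothing beyond Assumption 1. The mean is continuous on each $\mathcal F_M$ by dominated convergence, so strict overlap suffices. The mode is discontinuous even on $\mathcal F_M$, because a bump of fixed height and vanishing width moves it.

Theorem 2 also says which restrictions on the marginal densities rescue the mode. A \emph{known} modulus of continuity does, because it turns $L^1$ convergence into uniform convergence. So does monotonicity on each side of the mode, because monotonicity on a half-line passes to $L^1$ limits. A unique mode and a unimodal shape therefore have very different consequences.

\section{The Estimation with a Propensity Score Model}
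In this section I leave the conditional outcome densities free and restrict the assignment of treatment. A \emph{design} is a law $Q$ of $(X,D)$ with $0<\pi<1$. A \emph{propensity score model} is a set $\mathcal D$ of designs.

\hd{Assumption 3 (Designs)}
\begin{itemize}[nosep]
\item For some $\sigma$-finite measure $\lambda$, under each $Q\in\mathcal D$ the variable $X$ has a bounded $\lambda$-density $\mu$. The bound may depend on $Q$.
\item $\mathcal D$ is the image of a complete separable metric space under a map that is continuous in total variation.
\end{itemize}
\medskip
The second part is only a measurability condition. It holds for every nonempty Borel set of densities in $L^1$ (Kechris, 1995, Theorem 13.7).

For $\varepsilon\ge0$, measure the error of a candidate score $\tilde\pi$ by
\[
V_\varepsilon(Q,\tilde\pi)=\sum_{a=0}^1E_Q\big[\big(\pi_a(X)-(1+\varepsilon)\tilde\pi_a(X)\big)_+\big],\tag{4.1}
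\]
where $\pi$ is the propensity score of $Q$. Thus $V_0=E_Q|\pi-\tilde\pi|$ is the whole error. For $\varepsilon>0$, only gross errors count, namely those that inflate an inverse probability weight by a factor above $1+\varepsilon$. Recall that $Q_j\to Q$ \emph{setwise} if $Q_j(B)\to Q(B)$ for every measurable $B$.

\hd{Definition 2.}
\begin{enumerate}
\item A \emph{certificate at tolerance $\varepsilon$} is a sequence of fitted scores $\hat\pi_N$ and numbers $\hat r_N\in[0,1]$, computed from $(X_i,D_i)_{i\le N}$, such that at every $Q\in\mathcal D$,
\[
\hat r_N\overset{p}{\to}0\qquad\text{and}\qquad P\big(V_\varepsilon(Q,\hat\pi_N)\le\hat r_N\big)\to1.
\]
\item A set $A\subset\mathcal D$ is \emph{$\varepsilon$-stable} if $V_\varepsilon(Q_j,\bar\pi)\to0$ whenever designs $Q_j\in A$ converge setwise to a design in $\mathcal D$ with propensity score $\bar\pi$.
\end{enumerate}
An ML method with a known rate of convergence gives a certificate with nonrandom $\hat r_N$. The definition also allows the bound to be learned, and to vanish arbitrarily slowly. Stability says that rapidly oscillating scores in $A$ cannot imitate a different score that the model permits.

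\hd{Theorem 4 (Estimation of the Mode Treatment Effect)} \textit{Suppose Assumption 3 holds. Consider all laws that satisfy Assumptions 1 and 2 and have their design in $\mathcal D$. The following are equivalent.}
\begin{enumerate}[label=(\roman*),nosep]\itshape
\item $\Delta$ is estimable.
\item Some sequence $(\hat\pi_N,\hat r_N)$ is a certificate at every tolerance $\varepsilon>0$.
\item For every $\varepsilon>0$, $\mathcal D$ is a countable union of $\varepsilon$-stable sets.
\end{enumerate}
\textit{When they hold, the estimator of Definition 1 is consistent if $(\hat\pi,\hat r)$ is the certificate computed from the auxiliary half and}
\[
h=\max(\hat r,N^{-1/2})^{1/3}.\tag{4.2}
\]

Thus a weighted kernel estimator is consistent whenever any estimator is. Outcome regressions and orthogonal scores cannot enlarge the collection of such models in which $\Delta$ is estimable. Tolerance zero governs inference.

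\hd{Theorem 5 (Inference)} \textit{Suppose Assumption 3 holds. Consider laws that satisfy Assumption 1 and have their design in $\mathcal D$. In (ii) and (iii), let the outcomes have finite variances. The following are equivalent.}
\begin{enumerate}[label=(\roman*),nosep]\itshape
\item Every treatment effect that is estimable from independent samples of $f_0$ and $f_1$ is estimable from the observational data.
\item Some test of $E[Y_1]=E[Y_0]$ has asymptotic size at most $5\%$ at each law where this holds, and power tending to one at each law where it fails.
\item Some interval for $E[Y_1-Y_0]$ has asymptotic coverage at least $95\%$ and length $o_p(1)$ at each law.
\item There is a certificate at tolerance $0$.
\item $\mathcal D$ is a countable union of $0$-stable sets.
\end{enumerate}

\hd{Corollary 1.} \textit{Let $X$ be uniform on $[0,1]$. The table shows whether the median treatment effect (when unique) and the mode treatment effect are estimable, and whether the interval in Theorem 5 exists.}
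\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Model for $\pi:[0,1]\to(0,1)$ & Median & Mode & Interval\\\hline
H\"older, with unknown order and constant & Yes & Yes & Yes\\\hline
Measurable, with values in $\{0.4,0.6\}$ & Yes & Yes & Yes\\\hline
Continuous & Yes & Yes & No\\\hline
Measurable, with values in $\{0.4,0.5,0.6\}$ & Yes & No & No\\\hline
\end{tabular}
\end{center}

\section{Conclusion}
With known supports, strong ignorability makes a treatment effect estimable exactly when that effect is continuous in total variation. The mode is not. A researcher who wants the mode treatment effect must therefore restrict the outcome distributions, or use a propensity score learner whose gross errors can be bounded from the data. The results concern the existence of consistent procedures. They give no rates, and the general certificate built in the Appendix is not designed for computation.

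\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Aronow, P.\,M., Robins, J.\,M., Saarinen, T., S\"avje, F., \& Sekhon, J. (2021). Nonparametric identification is not enough, but randomized controlled trials are. arXiv:2108.11342.
\item Bakushinskii, A.\,B. (1984). Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion. \textit{USSR Computational Mathematics and Mathematical Physics}, 24(4), 181--182.
\item Balakrishnan, S., Kennedy, E.\,H., \& Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
\item Boeken, P., Skapinakis, E., Genin, K., \& Mooij, J.\,M. (2026). Topological criteria for hypothesis testing with finite-precision measurements. arXiv preprint.
\item Chang, N.-C. (2020). Mode treatment effect. arXiv preprint.
\item Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., \& Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \textit{The Econometrics Journal}, 21, C1--C68.
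\item Dembo, A., \& Peres, Y. (1994). A topological criterion for hypothesis testing. \textit{The Annals of Statistics}, 22, 106--117.
\item Escanciano, J.\,C., \& Gazzei, G. (2026). Debiasing functionals of conditional distributions. arXiv:2610.38529.
\item Firpo, S. (2007). Efficient semiparametric estimation of quantile treatment effects. \textit{Econometrica}, 75, 259--276.
\item Jin, J., Mackey, L., \& Syrgkanis, V. (2025). It's hard to be normal: The impact of noise on structure-agnostic estimation. arXiv:2507.02275.
\item Kechris, A.\,S. (1995). \textit{Classical descriptive set theory}. Springer.
\item Kennedy, E.\,H., Balakrishnan, S., \& Wasserman, L. (2023). Semiparametric counterfactual density estimation. \textit{Biometrika}, 110, 875--896.
\item Khan, S., \& Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. \textit{Econometrica}, 78, 2021--2042.
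\item Le Cam, L., \& Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. \textit{The Annals of Mathematical Statistics}, 31, 140--150.
\item Maclaren, O.\,J., \& Nicholson, R. (2019). What can be estimated? Identifiability, estimability, causal inference and ill-posed inverse problems. arXiv:1904.02826.
\item Parzen, E. (1962). On estimation of a probability density function and mode. \textit{The Annals of Mathematical Statistics}, 33, 1065--1076.
\item Ritov, Y., \& Bickel, P.\,J. (1990). Achieving information bounds in non and semiparametric models. \textit{The Annals of Statistics}, 18, 925--938.
\item Robins, J.\,M., \& Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \textit{Statistics in Medicine}, 16, 285--319.
\item Rosenbaum, P.\,R., \& Rubin, D.\,B. (1983). The central role of the propensity score in observational studies for causal effects. \textit{Biometrika}, 70, 41--55.
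\item Shah, R.\,D., \& Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \textit{The Annals of Statistics}, 48, 1514--1538.
\item Thams, N., Saengkyongam, S., Pfister, N., \& Peters, J. (2021). Statistical testing under distributional shifts. arXiv:2105.10821.
\end{list}}

\section{Appendix}
Let $\gamma_a(x,y)$ be the joint density of $(X,Y_a)$. The observed law has density $o_a=\pi_a\gamma_a$ on $\{D=a\}$. Conversely, every observed density $(o_0,o_1)$ with $0<\pi<1$ arises under Assumption 1, with $\gamma_a=o_a/\pi_a$. For laws with densities, setwise convergence is the same as weak convergence in $L^1$, written $\rightharpoonup$. A test is a statistic with values in $[0,1]$.

\hd{Lemma 1.} \textit{Let $\mathcal S$ be a nonempty completely metrizable space, and let $s\mapsto P_s$ be continuous in total variation. Suppose tests $\psi_N$ satisfy $\limsup_NE_{P_s}\psi_N<1/2$ for every $s$. Then there is a nonempty open $O\subset\mathcal S$ such that $\limsup_NE_P\psi_N\le1/2$ for every setwise limit $P$ of laws $P_{s_j}$ with $s_j\in O$.}

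\medskip\noindent\textit{Proof.} The closed sets $\{s:E_{P_s}\psi_N\le1/2\text{ for all }N\ge n\}$ cover $\mathcal S$. By Baire's theorem, one of them contains a nonempty open set $O$. It remains to show that $P_j\to P$ setwise implies $P_j^N\to P^N$ setwise.

If $g_j\to g$ pointwise and boundedly, then $\int g_j\,dP_j\to\int g\,dP$. Indeed, by Egorov's theorem the convergence is uniform outside a set $F$ with $P(F)$ small, and $P_j(F)\to P(F)$. Now use induction on $N$, with $g_j(z)=\int G(z,\cdot)\,dP_j^{N-1}$ for a bounded function $G$. \qed

\hd{Lemma 2.} \textit{Let the joint density $\gamma$ have marginals $\mu$ and $f$. For any densities $\mu'$ and $f'$, there is a joint density $\gamma'$ with these marginals and $\|\gamma'-\gamma\|\le\|\mu'-\mu\|+\|f'-f\|$.}

\medskip\noindent\textit{Proof.} Change one marginal at a time. The function $\gamma\min(1,f'/f)$ has marginals $\mu^-\le\mu$ and $f\wedge f'$, and it lacks mass $e=\|f'-f\|/2$. If $e>0$, add $(\mu-\mu^-)(x)(f'-f)_+(y)/e$. The result has marginals $\mu$ and $f'$ and is within $2e$ of $\gamma$. \qed

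\medskip
Expectations that involve $\hat\pi$ or $h$ are taken over a new observation, with the auxiliary sample fixed. Put $\bar f_a(y)=E[w_a(X)\pi_a(X)K_h(y-Y_a)]$, which is the conditional mean of $\hat f_a(y)$.

\hd{Lemma 3.} \textit{(a) $\|\hat f_a-\bar f_a\|_\infty=o_p(1)$. (b) If $h=o_p(1)$, $E|\hat\pi-\pi|=o_p(1)$, and $E[w_a\pi_a]\le1+o_p(1)$, then $E|w_a\pi_a-1|=o_p(1)$ and $\|\hat f_a-f_a\|=o_p(1)$. (c) The histogram version meets the conditions of (b) at every law.}

\medskip\noindent\textit{Proof.} (a) Write $\hat f_a=K_h'*\hat G$, where $\hat G(u)=\mathbb E_n[1\{D=a,Y\le u\}w_a(X)]$. Symmetrization and Doob's inequality, with the observations ordered by $Y$, give $E\|\hat G-E\hat G\|_\infty\le4/(h\sqrt n)$. Since $\|K_h'\|=\|K'\|/h$ and $h\ge N^{-1/6}$, the error is $O_p(N^{-1/6})$.

(b) Because $\pi_a>0$, we have $w_a\pi_a\to1$ in measure, and so $E(1-w_a\pi_a)_+=o_p(1)$. Hence
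\[
E|w_a\pi_a-1|=2E(1-w_a\pi_a)_++E[w_a\pi_a]-1=o_p(1).
\]
It follows that $\|\bar f_a-f_a\|\le E|w_a\pi_a-1|+\|K_h*f_a-f_a\|=o_p(1)$. With (a), this gives $\int(f_a-\hat f_a)_+=o_p(1)$. Finally, $\int\hat f_a=E[w_a\pi_a]+o_p(1)=1+o_p(1)$ by Chebyshev's inequality, which proves the claim.

(c) Let $\pi^N$ be the conditional mean of $\pi$ given the cell. By martingale convergence, $E|\pi^N-\pi|\to0$. Let $Q$ be the law of $(X,D)$ and $\hat Q$ its empirical version on the auxiliary half. There are at most $N^{1/4}$ cells $B$, so the Cauchy--Schwarz inequality gives
\[
E|\hat\pi-\pi^N|\le2\sum_{B,a}\big|(\hat Q-Q)(B\times\{a\})\big|=O_p(N^{-3/8}).\tag{A.1}
\]
As $w_a$ is constant on cells, $E[w_a\pi_a]=E[w_a\pi^N_a]\le1+h^{-1}E|\hat\pi-\pi^N|=1+o_p(1)$. \qed

\pf{Proof of Theorem 1:} Steps 1--3 prove (a), and Step 4 proves (b). In (a), take $X$ uniform on $(0,1)$. The normal quantile transformation then gives the stated result, since it preserves smoothness.

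\textit{Step 1.} This step builds a family of laws. Let $q$ be a smooth even density that is positive exactly on $1<|u|<2$. For $b:(0,1)\to[-1,1]$, define
\[
H(z)=\int_{|z|}^\infty q(u)\frac{du}{u},\qquad H_b(z)=\sgn(z)\int_0^1b(x)\,q(z/x)\frac{dx}{x}.
\]
The function $H$ is smooth, is supported in $[-2,2]$, and equals its maximum $H(0)$ on $[-1,1]$. For $z\ne0$, it equals $\int_0^1q(z/x)\,dx/x$. Put
\[
c=\frac{\eta}{\|q\|_\infty}\int_0^\infty q(u)^2\frac{du}{u}.
\]
Let $g$ be a smooth, compactly supported density with a unique nondegenerate maximum $g(0)=H(0)+c/2$. Choose $y_0>2$ so that $g$ vanishes on $[y_0-2,\infty)$. With $z=y-y_0$, set
\[
p_1(y\mid x)=\frac12g(y)+\frac1{2x}q(z/x)\{1+b(x)\sgn z\}.
\]
This is a density in $y$, it is smooth in $(x,y)$ when $b$ is smooth, and it is at most a constant times $1/x$. The last bound gives the envelope condition in (a). Almost everywhere,
\[
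2f_1(y)=g(y)+H(z)+H_b(z).\tag{A.2}
\]
Let $Y_0$ be independent of $(X,D,Y_1)$, with the density (A.2) for $b=0$. Then $\theta_0=0$.

\textit{Step 2.} Let $\mathcal S_0$ consist of the smooth pairs $(\pi,b)$ such that $|\pi-1/2|\le\eta$, $|b|\le1$, $\|H_b\|_\infty<c/4$, and $(\pi,b)=(1/2,0)$ near $x=0$. For these pairs, $H_b$ is smooth and supported in $[-2,2]$. Let $\mathcal S$ be the closure of the corresponding triples $(\pi,b,H_b)$ in $C^\infty(0,1)^2\times C^\infty(\mathbb R)$. The topology is that of locally uniform convergence of all derivatives, which is completely metrizable.

By dominated convergence, the third coordinate of every point of $\mathcal S$ agrees with $H_b$ away from zero, and the observed law is continuous in total variation on $\mathcal S$. By (A.2), every law in $\mathcal S$ belongs to the submodel and has $\Delta=0$. Suppose that $\tilde\Delta_N$ is consistent. Apply Lemma 1 to $\psi_N=1\{|\tilde\Delta_N|>1\}$, and choose $(\pi,b)\in O\cap\mathcal S_0$.

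\textit{Step 3.} Take $t<1/2$ so small that $(\pi,b)=(1/2,0)$ on $(0,2t]$. Put $\xi(x)=q(t/x)/\|q\|_\infty$, which is supported in $[t/2,t]$. Let $\tilde\xi$ be a smooth $[0,1]$-valued function that has compact support in $(0,2t)$ and equals one on $[t/2,t]$. Define
\[
\pi^j=\pi+\eta\tilde\xi\sin(jx),\qquad b^j=b+\xi\sin(jx).
\]
These perturbations vanish on $[2t,1)$. Integration by parts in $x$ shows that $H_{b^j}\to H_b$ with all derivatives. Hence, once $t$ is small enough, $(\pi^j,b^j)\in O$ for all large $j$.

Moreover, $\pi^j\rightharpoonup\pi$ and $\pi^jb^j\rightharpoonup\pi b+\eta\xi/2=\pi(b+\eta\xi)$. The observed density is affine in $(\pi,\pi b)$. The laws therefore converge setwise to the law $P$ with parameters $(\pi,b+\eta\xi)$.

Under $P$, the term $\eta H_\xi(z)$ is added to (A.2). It is odd and supported in $|z|\le2t$, where $H=H(0)$ and $H_b=0$. For $z>0$,
\[
\eta H_\xi(z)=\frac{\eta}{\|q\|_\infty}\int q(e^v)\,q\big(e^{v+\log(z/t)}\big)\,dv.
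\]
This autocorrelation has a unique nondegenerate maximum $c$ at $z=t$. So $P$ belongs to the submodel and has $\Delta=y_0+t>2$. Consistency at $P$ gives $E_P\psi_N\to1$, which contradicts Lemma 1.

\textit{Step 4.} Suppose strict overlap holds with constant $\kappa$. Then
\[
\|\bar f_a-K_h*f_a\|_\infty\le E\big[|w_a\pi_a-1|\,1\{\hat\pi_a\ge\kappa/2\}\,\bar p_a\big]+\|K\|_\infty h^{-2}P(\hat\pi_a(X)<\kappa/2).
\]
The first term is $o_p(1)$ by Lemma 3 and dominated convergence. Since $\pi^N_a\ge\kappa$, the second is $O_p(N^{1/3-3/8})$ by (A.1). Lemma 3(a) and uniform continuity give $\|\hat f_a-f_a\|_\infty=o_p(1)$. A uniformly continuous density vanishes at infinity, so its unique maximum is well separated. Hence $\hat\theta_a\overset{p}{\to}\theta_a$. \qed

\pf{Proof of Theorem 2:} Step 1 proves sufficiency, and Steps 2--4 prove necessity.

\textit{Step 1.} Let $\hat f$ be the histogram version. From a countable dense subset of $\mathcal F$, choose the first member $\tilde f$ whose distance from $\hat f$ is within $1/N$ of the infimum. By Lemma 3, $\tilde f\to f$ in $L^1$ in probability. If $T$ is continuous, then $T(\tilde f)$ is consistent.

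\textit{Step 2.} Suppose that $\hat T_N$ is consistent and $T$ is discontinuous at $f$. For some $\eta>0$, there are $g\in\mathcal F$ arbitrarily close to $f$ with $\operatorname{dist}(T(g),T(f))>2\eta$.

Let $X$ be uniform on $[0,1]$. Let $\mathcal S$ be the set of $(\pi,\gamma_0,\gamma_1)$ such that $0<\pi<1$ almost everywhere and $\gamma_a$ has the uniform density and $f_a$ as its marginals. For each $n$, the $[0,1]$-valued functions that equal $0$ or $1$ on a set of measure at least $1/n$ form a closed set in $L^1$. So $\mathcal S$ is a $G_\delta$ set in a product of $L^1$ spaces, and is completely metrizable.

Apply Lemma 1 to $\psi_N=1\{\operatorname{dist}(\hat T_N,T(f))>\eta\}$, and fix $(\pi^\circ,\gamma_0^\circ,\gamma_1^\circ)\in O$. For a contradiction, it suffices to find a setwise limit of laws from $O$ that satisfies Assumption 1 and has marginal densities $g$.

\textit{Step 3.} Choose $g$ as above with $s=2\max_a\|f_a-g_a\|$ small. Put $k_a=(f_a\wedge g_a-|f_a-g_a|)_+$, and note that $\int k_a>1-s$. Let $c_a=k_a/\int k_a$, and define densities $u_a,v_a$ by
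\[
f_a=(1-s)c_a+su_a,\qquad g_a=(1-s)c_a+sv_a.\tag{A.3}
\]
Both $u_a$ and $v_a$ are positive exactly on the common support. Put $I_0=[0,s)$ and $I_1=[s,2s)$, and keep $\pi=\pi^\circ$ outside these intervals. By Lemma 2, there is a density $\gamma_a^*$ within $4s$ of $\gamma_a^\circ$ whose marginals are the uniform density on $[0,1]\setminus I_a$ and $c_a$. Set $\gamma_a=(1-s)\gamma_a^*$ for $x\notin I_a$.

\textit{Step 4.} It remains to define $\pi_a$ and $p_a$ on $I_a$. Write $v_a=\sum_{k\ge1}\ell_kv^k$, where $v^k$ is the normalized restriction of $v_a$ to $\{k-1<v_a/u_a\le k\}$ and terms of zero mass are dropped. With $\omega_k=\ell_k/(2k)$, we have $\omega_kv^k\le u_a$.

Divide $I_a$ into intervals of lengths $s\ell_k$, and cut each into $j$ equal pieces. In the $k$th interval, call the first fraction $\omega_k$ of each piece type A and the rest type B. Set
\[
(\pi_a,p_a)=\Big(\frac12,\ v^k\Big)\ \text{on type A},\qquad
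(\pi_a,p_a)=\Big(\frac1{j+1},\ \frac{u_a-\omega_kv^k}{1-\omega_k}\Big)\ \text{on type B}.
\]
The average of $p_a$ over $I_a$ is $u_a$, so the marginal density is $f_a$ by (A.3). Also $\|\pi-\pi^\circ\|\le2s$ and $\|\gamma_a-\gamma_a^\circ\|\le6s$. Thus all these laws lie in $O$ if $s$ is small.

As $j\to\infty$, they converge setwise. On the $k$th interval of $I_a$, the limit has $o_a=\omega_kv^k/2$. Its probability of arm $a$ there is $\omega_k/2\in(0,1)$, and its conditional density is $v^k$. Outside $I_a$, the conditional density $p_a$ does not depend on $j$ and is unchanged in the limit. The limit therefore has marginal densities $(1-s)c_a+sv_a=g_a$, as required. \qed

\pf{Proof of Theorem 3:} The two steps prove sufficiency and necessity.

\textit{Step 1.} The density of $Y$ given $D=a$ lies between $\kappa f_a$ and $f_a/\kappa$. Let $\mathcal G_{a,M}$ be the set of distribution functions with a density between $f_a^*/M$ and $Mf_a^*$. It is closed under uniform convergence. Let $M_0$ be the least integer $M$ such that, in both arms, the distribution function of $Y$ given $D=a$ lies in $\mathcal G_{a,M}$. Then $f\in\mathcal F_{M_0/\kappa}$.

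Let $\hat M$ be the least $M$ such that both empirical distribution functions are within $N^{-1/4}$ of these sets. Their uniform error is $O_p(N^{-1/2})$, so $P(\hat M=M_0)\to1$. Now repeat Step 1 of the previous proof with $\mathcal F_{\hat M/\kappa}$ in place of $\mathcal F$.

\textit{Step 2.} Suppose that $T$ is discontinuous on $\mathcal F_M$. Put $C=M^2$, $\omega=1/(C+2)$, and $\kappa=\omega^2$. Repeat Steps 2 and 3 of the previous proof, with $f,g\in\mathcal F_M$ and with $\kappa\le\pi\le1-\kappa$ in the definition of $\mathcal S$. Now
\[
su_a\ge f_a-k_a\ge\min(f_a,|f_a-g_a|)\ge|f_a-g_a|/C=s|u_a-v_a|/C.
\]
Hence $v_a\le(C+1)u_a$, and by symmetry $u_a\le(C+1)v_a$. It follows that
\[
p^A=\frac{(1-\omega)v_a-\omega u_a}{1-2\omega},\qquad p^B=\frac{(1-\omega)u_a-\omega v_a}{1-2\omega}
\]
are densities. Cut $I_a$ into $j$ equal pieces. Set $(\pi_a,p_a)=((1-\omega)^2,p^A)$ on the first fraction $\omega$ of each piece, and $(\pi_a,p_a)=(\omega^2,p^B)$ on the rest.

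The average conditional density on $I_a$ is $\omega p^A+(1-\omega)p^B=u_a$. The conditional density of the setwise limit is $(1-\omega)p^A+\omega p^B=v_a$. All of these laws have strict overlap with constant $\kappa$, so the contradiction follows as before. \qed

\bigskip
The remaining proofs use normal densities with a bump. Fix a smooth $\chi\ge0$ supported in $[-1,1]$, with a unique maximum $\chi(0)=1$ and $\chi''(0)<0$. For $y_0>0$ and $0<t<y_0/2$, put
\[
\beta_t(y)=\tfrac12\phi(y_0)\,\chi\Big(\frac{y-y_0}{t}\Big),\qquad m_t=\int\beta_t,\qquad\zeta_t=\beta_t-m_t\phi.
\]
Thus $\int\zeta_t=0$, and $\|\zeta_t\|\le2m_t\to0$ as $t\to0$.

\hd{Lemma 4.} \textit{Fix $R\ge-1$. For small $t$, the function $\phi+R\zeta_t$ is a positive smooth density whose mean has the sign of $R$. If $R\le0$, its unique mode is $0$. If $1+R/2>\phi(0)/\phi(y_0)$, it has a unique mode, which lies in $[y_0-t,y_0+t]$.}

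\medskip\noindent\textit{Proof.} The function equals $(1-Rm_t)\phi+R\beta_t$, and $\beta_t\le2\phi/3$ for small $t$. This gives all but the last claim. In the last case, the value at $y_0$ exceeds $(1-Rm_t)\phi(0)$, so every maximizer lies in the stated interval. As a function of $u=(y-y_0)/t$, the density converges in $C^2[-1,1]$ to $\phi(y_0)\{1+R\chi(u)/2\}$. This limit has a unique nondegenerate maximum, so the maximizer is unique for small $t$. \qed

\medskip
Call a law \emph{null} if its design is in $\mathcal D$ and $Y_0=Y_1\sim N(0,1)$.

\hd{Lemma 5.} \textit{Let $\varepsilon\ge0$ and $y_0>0$. Suppose that $\mathcal D$ satisfies Assumption 3 and is not a countable union of $\varepsilon$-stable sets. Let $\limsup_NE\psi_N<1/2$ at every null law. Then there are an arm $a$ and numbers $R_a>\varepsilon$ and $R_{1-a}\in[-1,0]$ with the following property. For all small $t$, some law $P$ with design in $\mathcal D$ has $f_b=\phi+R_b\zeta_t$ for $b=0,1$, and $\limsup_NE_P\psi_N\le1/2$.}

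\medskip\noindent\textit{Proof.} Steps 1 and 2 find an unstable sequence of designs. Step 3 attaches null outcomes to it, and Step 4 computes the limit.

\textit{Step 1.} Write $\mathcal D=\{Q_\vartheta:\vartheta\in\Theta\}$ as in Assumption 3. Following a standard argument from descriptive set theory, let $G$ be the union of all open subsets of $\Theta$ whose image is a countable union of $\varepsilon$-stable sets. Since $\Theta$ is separable, the image of $G$ is itself such a union. So the closed set $\Theta'=\Theta\setminus G$ is nonempty. If an open set $W$ meets $\Theta'$, then the image of $W\cap\Theta'$ is not $\varepsilon$-stable, since otherwise $W\subset G$.

Let $\mathcal S$ consist of the pairs $(\vartheta,\gamma)$, where $\vartheta\in\Theta'$ and $\gamma$ is a density with marginals $\mu_\vartheta$ and $\phi$. This is a nonempty closed subset of $\Theta'\times L^1$. Each pair defines a null law with $\gamma_0=\gamma_1=\gamma$. That law is continuous in total variation, because
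\[
\|\pi_b'\gamma'-\pi_b\gamma\|\le\|\gamma'-\gamma\|+\|\pi_b'\mu'-\pi_b\mu\|+\|\mu'-\mu\|.
\]
Apply Lemma 1, and fix $(\vartheta^\circ,\gamma^\circ)\in O$. There are $\delta>0$ and an open $W\ni\vartheta^\circ$ such that $O$ contains every point of $\mathcal S$ with $\vartheta\in W$ and $\|\gamma-\gamma^\circ\|<\delta$. Shrink $W$ so that $\|\mu_\vartheta-\mu_{\vartheta^\circ}\|\le\delta/8$ on $W$.

\textit{Step 2.} The image of $W\cap\Theta'$ is not $\varepsilon$-stable. So it contains designs $(\mu^j,\pi^j)$ that converge setwise to a design $(\bar\mu,\bar\pi)\in\mathcal D$ and, for some arm $a$ and some $c>0$, satisfy
\[
\int\big(\pi_a^j-(1+\varepsilon)\bar\pi_a\big)_+\,\mu^j\,d\lambda\ge c\qquad\text{for all }j.
\]
Let $\nu^j$ be the normalized restriction of $\mu^j$ to $\{\pi_a^j>(1+\varepsilon)\bar\pi_a\}$. Then $\nu^j\le\mu^j/c$. The sequence $\mu^j$ converges weakly, so the Dunford--Pettis theorem gives a subsequence along which $\pi_b^j\nu^j\rightharpoonup\sigma_b$ for $b=0,1$. Put $\nu=\sigma_0+\sigma_1$, which is a density, and
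\[
R_b=\int\frac{\sigma_b}{\bar\pi_b}\,d\lambda-1.
\]
These numbers are finite, because $\sigma_b\le\bar\pi_b\bar\mu/c$. The function $\sigma_a-(1+\varepsilon)\bar\pi_a\nu$ is a weak limit of nonnegative functions with integrals at least $c$. Hence $R_a>\varepsilon$. Also $0\le\sigma_{1-a}=\nu-\sigma_a\le\bar\pi_{1-a}\nu$, so $R_{1-a}\in[-1,0]$.

\textit{Step 3.} Put $s=m_t/c$ and $\phi_t=\phi-\zeta_t/(1-s)$. For small $t$, $\phi_t$ is a density. By Lemma 2, there is a conditional density $p$ such that $\bar\mu p$ has marginals $\bar\mu$ and $\phi_t$, and
\[
\|\bar\mu p-\gamma^\circ\|\le\delta/8+\|\phi_t-\phi\|.
\]
Here $\|\bar\mu-\mu_{\vartheta^\circ}\|\le\delta/8$ because the norm is weakly lower semicontinuous. Define
\[
\tilde\gamma^j(x,y)=\mu^j(x)\{(1-s)p(y\mid x)+s\phi(y)\}+\nu^j(x)\zeta_t(y).
\]
This function is nonnegative because $m_t\nu^j\le s\mu^j$, and its first marginal is $\mu^j$. Since $\|\mu^j-\bar\mu\|\le\delta/4$, for small $t$ and all $j$ we have
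\[
\|\tilde\gamma^j-\gamma^\circ\|\le3\delta/8+\|\phi_t-\phi\|+2s+2m_t<\delta/2.
\]

Next, $\int\mu^jp\,d\lambda\to\phi_t$ in $L^1$. To see this, use the separability of $L^1$ to partition the values of $x$ into countably many sets, on each of which $p(\cdot\mid x)$ varies in norm by less than a given amount. The probabilities of these sets converge in $\ell^1$ by Scheff\'e's lemma, which gives the claim.

The second marginal of $\tilde\gamma^j$ therefore tends to $(1-s)\phi_t+s\phi+\zeta_t=\phi$. Lemma 2 gives densities $\gamma^j$ with marginals $\mu^j$ and $\phi$ such that $\|\gamma^j-\tilde\gamma^j\|\to0$. For large $j$, the corresponding null laws lie in $O$.

\textit{Step 4.} Their observed densities satisfy
\[
\pi_b^j\gamma^j\rightharpoonup o_b=\bar\pi_b\bar\mu\{(1-s)p+s\phi\}+\sigma_b\zeta_t.
\]
Integrating over $y$ shows that the limit $P$ has design $(\bar\mu,\bar\pi)\in\mathcal D$. Its marginal outcome densities are
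\[
\int\frac{o_b}{\bar\pi_b}\,d\lambda=(\phi-\zeta_t)+(R_b+1)\zeta_t=\phi+R_b\zeta_t.
\]
Lemma 1 gives $\limsup_NE_P\psi_N\le1/2$. \qed

\pf{Proof of Theorem 4:} The three steps show (i)$\Rightarrow$(iii)$\Rightarrow$(ii)$\Rightarrow$(i). Only the first uses the second part of Assumption 3.

\textit{Step 1.} Suppose that $\tilde\Delta_N$ is consistent and (iii) fails for some $\varepsilon>0$. Choose $y_0>0$ with $\phi(0)/\phi(y_0)=1+\varepsilon/2$, and apply Lemma 5 to $\psi_N=1\{|\tilde\Delta_N|>y_0/4\}$. By Lemma 4, the resulting law $P$ satisfies Assumption 2 and has $|\Delta|\ge y_0/2$. Hence $E_P\psi_N\to1$, a contradiction.

\textit{Step 2.} Assume (iii), and put $\varepsilon_l=1/l$. For each $l\ge1$, write $\mathcal D=\bigcup_iA_{li}$ with $A_{li}$ being $\varepsilon_l$-stable. Subsets of stable sets are stable, so we may suppose that the densities of $X$ are uniformly bounded on each $A_{li}$. We may also suppose that the algebra $\{B_k\}$ contains sets of finite $\lambda$-measure that increase to $\mathbb R^d$. Define the metric
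\[
\rho(Q,Q')=\sum_{k\ge1}2^{-k}\sum_a\big|(Q-Q')(B_k\times\{a\})\big|.
\]
If a sequence in $A_{li}$ converges in $\rho$ to a member of $\mathcal D$, then it converges setwise. Indeed, a large set of finite measure in the algebra carries almost all of the limiting mass. Its Borel subsets can be approximated in $\lambda$-measure by members of the algebra, and the densities are uniformly bounded.

Let $\rho_N$ be the sum restricted to $k\le N$, let $\hat Q$ be the empirical design, and put
\[
U_N=\{Q'\in\mathcal D:\rho_N(\hat Q,Q')<N^{-1/4}\}.
\]
For each $l$, let $C_l$ be the first nonempty set among $A_{l1}\cap U_N,A_{l2}\cap U_N,\dots$. Define
\[
L_N(\tilde\pi)=\sum_{l\ge1}2^{-l}\sup_{Q'\in C_l}V_{\varepsilon_l}(Q',\tilde\pi),
\]
with $L_N=0$ if $U_N$ is empty. Let $\hat\pi_N$ minimize $L_N$ up to $1/N$ over measurable $[0,1]$-valued functions, and put $\hat r_N=L_N(\hat\pi_N)^{1/2}$. These choices depend on finitely many counts, so they are measurable.

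Fix the true design $Q$, with score $\pi$. Since $E\rho(\hat Q,Q)\le N^{-1/2}$, the event $Q\in U_N$ has probability tending to one. Work on this event. For large $N$, the set $U_N$ lies within $3N^{-1/4}$ of $Q$. Let $i(l)$ be the least $i$ such that $Q$ is in the $\rho$-closure of $A_{li}$. For each $l$ and all large $N$, we then have $C_l=A_{l,i(l)}\cap U_N$. Stability gives $\sup_{Q'\in C_l}V_{\varepsilon_l}(Q',\pi)\to0$. Since $V_\varepsilon\le1$, it follows that $L_N(\pi)=o_p(1)$, and so $\hat r_N=o_p(1)$.

It remains to check that the bound is valid. The representation
\[
V_\varepsilon(Q,\tilde\pi)=\sum_a\sup_BE_Q\big[1_B(X)\big(1\{D=a\}-(1+\varepsilon)\tilde\pi_a(X)\big)\big]
\]
shows that $V_\varepsilon(\cdot,\tilde\pi)$ is lower semicontinuous under setwise convergence. The set $U_N$ is $\rho$-open, so $Q$ is a setwise limit of members of $C_l$. Therefore
\[
V_{\varepsilon_l}(Q,\hat\pi_N)\le\sup_{Q'\in C_l}V_{\varepsilon_l}(Q',\hat\pi_N)\le2^l\hat r_N^2\le\hat r_N
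\]
with probability tending to one. Since $V_\varepsilon$ decreases in $\varepsilon$, (ii) follows.

\textit{Step 3.} Assume (ii) and use the bandwidth (4.2), so that $h=o_p(1)$. For each $\varepsilon>0$, we have $V_\varepsilon(Q,\hat\pi)\le h^3$ with probability tending to one. Also
\[
E|\hat\pi-\pi|\le\varepsilon+V_\varepsilon(Q,\hat\pi),\qquad
w_a\pi_a\le1+\varepsilon+h^{-1}\big(\pi_a-(1+\varepsilon)\hat\pi_a\big)_+.
\]
As $\varepsilon$ is arbitrary, Lemma 3(b) applies and $\|\hat f_a-f_a\|=o_p(1)$. Averaging over short intervals around $\theta_a$ gives $\sup_y\hat f_a(y)\ge f_a(\theta_a)-o_p(1)$. The second inequality and Lemma 3(a) give, uniformly in $y$,
\[
\hat f_a(y)\le(1+\varepsilon)(K_h*f_a)(y)+\|K\|_\infty h+o_p(1)=(1+\varepsilon)f_a(y)+o_p(1).
\]
Given $t>0$, choose $\varepsilon$ with $(1+\varepsilon)\sup_{|y-\theta_a|>t}f_a(y)<f_a(\theta_a)$. The two bounds imply $P(|\hat\theta_a-\theta_a|>t)\to0$. \qed

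\pf{Proof of Theorem 5:} Step 1 shows that each of (i)--(iii) implies (v), and that (v) implies (iv). Step 2 shows that (iv) implies (i) and (iii).

\textit{Step 1.} Given $m$ independent draws from each arm, the interval
\[
\bar Y_1-\bar Y_0\pm m^{-1/4}\tag{A.4}
\]
covers $E[Y_1-Y_0]$ with probability tending to one. Checking whether it excludes zero estimates $1\{E[Y_1]\ne E[Y_0]\}$ consistently. So (i) implies (ii).

Suppose that (v) fails. Apply Lemma 5 with $\varepsilon=0$ and $y_0=1$ to the test in (ii), or to the indicator that the interval in (iii) excludes zero. By Lemma 4, the resulting law $P$ has a nonzero average effect. Then $\liminf_NE_P\psi_N\ge0.95$, a contradiction. So each of (ii) and (iii) implies (v). Step 2 of the previous proof, with every $\varepsilon_l=0$, shows that (v) implies (iv).

\textit{Step 2.} This step uses rejection sampling, as in Thams et al.\ (2021), with the sample size chosen from the certificate. Split the data into thirds. From the first, compute $\hat\pi$, $\hat r$, the bandwidth (4.2), and $w_a$. With $\hat Q$ the empirical design of the second, put
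\[
\hat e=h+\sum_a\hat Q(\hat\pi_a<h),\qquad m=\lfloor\hat e^{-1/2}\rfloor.
\]
Since $\pi_a>0$ and $\hat\pi$ is consistent, $\hat e=o_p(1)$. So $m\to\infty$ in probability, and $m\le N^{1/12}$. The sampling error of $\hat Q(\hat\pi_a<h)$ is $O_p(N^{-1/2})=O_p(h^3)$. Hence, with probability tending to one,
\[
E|w_a\pi_a-1|\le h^{-1}V_0(Q,\hat\pi)+Q(\hat\pi_a<h)\le\hat e.
\]

In the last third, retain each unit of arm $a$ with probability $hw_a(X)$. The expected number retained is of order $Nh\ge N^{5/6}$. So each arm has at least $m$ retained outcomes with probability tending to one. Conditionally on the first two thirds, the retained outcomes are initial segments of two independent i.i.d.\ sequences. Their densities are $E[w_a\pi_ap_a(\cdot\mid X)]/E[w_a\pi_a]$, which are within $2\hat e$ of $f_a$ in $L^1$.

The first $m$ retained outcomes in each arm are thus within $2m\hat e+o_p(1)=o_p(1)$, in total variation, of independent samples of size $m$ from $f_0$ and $f_1$. Applying any consistent two-sample estimator gives (i). Applying (A.4) gives (iii). \qed

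\pf{Proof of Corollary 1:} The median column follows from the sufficiency part of Theorem 2. For the other columns, note that setwise convergence of designs now means $\pi^j\rightharpoonup\bar\pi$, and that a $0$-stable set is $\varepsilon$-stable for every $\varepsilon$.

\textit{Step 1.} This step gives the positive entries. The first model is a countable union of H\"older balls. On each of them weak convergence implies uniform convergence, so each is $0$-stable. The second model is itself $0$-stable, because
\[
\int|\pi^j-\bar\pi|=\int\sgn(1/2-\bar\pi)\,(\pi^j-\bar\pi)\to0.
\]
Given $\varepsilon>0$, cover the third model by countably many sets $\{\|\pi-\pi^*\|_\infty\le\eta\}$ such that $\pi_a^*+\eta\le(1+\varepsilon)(\pi_a^*-\eta)$ for $a=0,1$. A weak limit from such a set obeys the same bounds, so $V_\varepsilon=0$ along the sequence. Each set is therefore $\varepsilon$-stable.

\textit{Step 2.} This step gives the negative entries. The third model is separable and completely metrizable under the uniform topology, and the fourth is so under the $L^1$ topology. Thus both satisfy Assumption 3. By Baire's theorem, in any countable cover some member $A$ is dense in a ball, say around $\pi^*$.

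In the third model, take $\pi^j=\pi^*+\eta\sin(jx)$ with $\eta$ small. Then $\pi^j\rightharpoonup\pi^*$, and $V_0$ stays away from zero. In the fourth, let $\pi^j=\pi^*$ outside a short interval $[0,s]$, and let $\pi^j$ alternate between $0.4$ and $0.6$ on $2j$ equal pieces of that interval. The weak limit equals $0.5$ there, so it belongs to the model, and $V_{0.1}=0.05s$ along the sequence.

In both cases $\pi^j$ lies in the ball, and can be replaced by a member of $A$ at distance at most $1/j$. So $A$ is not $0$-stable in the third model, and is not $0.1$-stable in the fourth. Theorems 4 and 5 complete the proof. \qed

\end{document}
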